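# Optimal Classification Is NP-Hard for Equally Likely Classes in a Taxonomy of Depth Three

Claude

*Autonomous unpublished manuscript*

## Abstract

Choosing questions so as to classify a case at minimum expected cost is NP-hard. Earlier proofs need either properties that overlap in complicated ways or prior probabilities of exponentially different sizes. This paper shows that neither is needed. The problem is NP-hard when all classes are equally likely, all questions cost the same, and the properties form a taxonomy of depth three. This settles the complexity of average-case edge search, and of Dasgupta's clustering objective, on unweighted trees. The result is sharp in two respects: depth two can be solved in polynomial time, and taxonomies of any depth admit a polynomial-time approximation scheme.

## INTRODUCTION

The designer of a classification system might hope that a well-organized knowledge base makes the best order of questioning easy to find. A familiar form of organization is a taxonomy, in which any two properties are either incompatible or nested. This paper shows that the hope fails even for shallow taxonomies with no statistical information to exploit. The question arises in several settings:

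- *Expert classification.* Theorem 1 of (Qiu, Cox and Davis 1992) states that finding a minimum expected-cost classification tree is NP-hard. Its proof uses the incidence matrix of an arbitrary set system and puts almost all the probability on one class. We remove both features at once.

- *Searching in trees.* A faulty component of a tree-shaped system is to be located by tests that each reveal on which side of a link it lies. Minimizing the average number of tests is known to be NP-hard when exponentially large weights are allowed (Cicalese et al. 2011). We prove it for equal weights.

- *Hierarchical clustering.* When the similarity graph is an unweighted tree, the objective of (Dasgupta 2016) coincides with this search cost. Its complexity on such trees was left open in (Høgemo et al. 2021), and we know of no later resolution.

## 1. PROBLEM FORMULATION

A classification system $(A,p,c)$ consists of an $M\times N$ zero-one matrix $A$ with distinct rows, a prior $p$ on the rows (the *classes*), and a vector $c$ of costs for inspecting the columns. A *classification tree* inspects columns adaptively until one candidate class remains. Throughout this paper every inspection costs one unit. Inspections whose outcomes are already known are omitted.

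A system is *hierarchical* if its classes are the vertices of a rooted tree $H$, called the *hierarchy*, and there is one column for each non-root class $v$, with ones in the rows of $v$ and its descendants. Any two columns are then disjoint or nested. The *depth* of $H$ equals the largest number of ones in a row.

We identify the column of $v$ with the edge from $v$ to its parent. Inspecting an edge reveals on which side of it the true class lies. Hence the remaining candidates always form a connected part of $H$, and the choice of root does not affect costs.

We specify the prior by positive integer weights $w(v)$, and write $w(H)$ for their sum. The *cost* of a classification tree is $\sum_v w(v)d(v)$, where $d(v)$ is the number of inspections made when the true class is $v$. This is $w(H)$ times the expected cost. Let $C(H)$ be the minimum cost. It is zero for a single class, and otherwise

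$$C(H)=w(H)+\min_e\,[\,C(H_e')+C(H_e'')\,],\tag{1}$$

where $H_e'$ and $H_e''$ are the two sides of the edge $e$.

As an example, let $S_L$ consist of a root and $L$ *branches*. Each branch has an *inner* class, which is a child of the root, and an *outer* class, which is a child of the inner one. The matrix of $S_L$ consists of a zero row and $L$ diagonal blocks $\left(\begin{smallmatrix}1&0\\1&1\end{smallmatrix}\right)$. Take $L=3$, root weight 36, and (inner, outer) weights $(36,87)$, $(34,117)$ and $(32,123)$. As long as the answers are negative, the best strategy asks in turn about the whole second branch, the third outer class, the first outer class, the first inner class and the third inner class. Its expected cost is $1293/465$. Thus it pays to split some branches and to keep others whole. Deciding which to split is the source of the hardness proved below.

## 2. EXACT AND APPROXIMATE PROCEDURES

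### 2.1 Exact Solutions

For unrestricted matrices, NP-hardness with equal probabilities goes back to (Hyafil and Rivest 1976), where the columns have up to three ones. Approximation is hard within $\Omega(\log M)$ in general, and within any constant below 4 for equal probabilities (Chakaravarthy et al. 2011). A ratio of $O(\log M)$ is attainable (Gupta, Nagarajan and Ravi 2017). These hardness proofs encode a covering problem in the overlaps between columns, so they do not apply to hierarchies.

The closest earlier result is that of (Cicalese et al. 2011): weighted hierarchies are NP-hard at diameter four and polynomially solvable at diameter three. That reduction uses exponentially large weights. Our main result is the following.

***Theorem 1:*** *Finding an optimal classification tree with unit inspection costs is NP-hard in each of the following cases.*

*(a) All classes are equally likely, and the system is hierarchical of depth three (and hence of diameter at most six).*

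*(b) The hierarchy is $S_L$, and the weights are positive integers of magnitude $O(L^3)$.*

*Proof:* Part (b) is proved in the appendix by a reduction from three-dimensional matching. Part (a) follows by applying Lemma 1 below to the instances of (b). This yields a hierarchy of depth three with $O(L^4)$ equally likely classes, and it shifts the optimum by a known amount. ◇

In part (b) the matrix depends only on $L$, and it has at most two ones in every row and column. The prior alone carries the instance. Two ones are necessary: if every column has at most one, or every row has at most one, then each inspection tests a single class and sorting solves the problem.

The next lemma trades weights for pendant classes. This device, and the rotation that justifies it, follow (Høgemo et al. 2021).

***Lemma 1:*** *Given a weighted hierarchy $H$, form $H^+$ by attaching $w(v)-1$ new children to each class $v$ and giving every class weight one. Then*

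$$C(H^+)=C(H)+\sum_{v\in H}\Big(\frac{w(v)(w(v)+1)}2-1\Big).$$

*An optimal tree for $H$, followed by inspection of the new edges at the class found, is optimal for $H^+$.*

*Proof:* Put $n=w(H)$. If $H$ has one class, then $H^+$ is a star and every classification tree costs $n+(n-1)+\dots+2$, as claimed.

Otherwise we show by induction on $n$ that some optimal tree for $H^+$ begins with an edge of $H$. Suppose that an optimal tree begins with a new edge $e$ at $v$. Removing the pendant class leaves the same construction with $w(v)$ reduced by one. By induction we may assume that the tree continues there with an edge $f$ of $H$. Let $f$ divide the $n-1$ candidates into $n_1$ on the side of $v$ and $n_2\ge1$ on the other side.

Now inspect $f$ first, inspect $e$ next only on the side of $v$, and keep the remaining subtrees. The two inspections cost $n+(n_1+1)$ instead of $n+(n_1+n_2)$, so the tree is still optimal.

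In recursion (1) for $H^+$ we may therefore minimize over the edges of $H$ only. The formula follows by induction on the number of classes of $H$, and the stated strategy attains it. ◇

A second observation handles pendant classes of unequal weights.

***Lemma 2:*** *For each class $v$, fix a set of degree-one neighbors of $v$, listed by nonincreasing weight. Some optimal tree inspects the edges to each such set in the listed order.*

*Proof:* A degree-one neighbor of $v$ follows the same path as $v$ in the classification tree until its own edge is inspected, and it is then identified. So all these edges are inspected on the path of $v$. Permuting the neighbors' names changes the cost of no other class, and it is best to put heavier neighbors earlier. Do this for each $v$ in turn. ◇

These lemmas show that neither the depth nor the diameter in Theorem 1(a) can be lowered unless P = NP.

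***Theorem 2:*** *With equal probabilities and unit costs, an optimal classification tree can be found in polynomial time for every hierarchy of diameter at most five. This includes every hierarchy of depth at most two.*

*Proof:* Assume $M\ge3$. Delete all degree-one classes, adding the weight of each to its neighbor. The result $H_0$ has diameter at most three, and the given hierarchy is $H_0^+$ up to the choice of root. By Lemma 1 it suffices to solve $H_0$.

This is the polynomial case of (Cicalese et al. 2011). Indeed, $H_0$ consists of one center or two adjacent centers, with degree-one classes attached. By Lemma 2, recursion (1) need only consider the edge between the centers and the heaviest remaining pendant class at each center. Only $O(M^2)$ candidate sets arise. ◇

### 2.2 An Approximation Scheme

With unit costs, the entropy heuristic of (Qiu, Cox and Davis 1992) chooses the most balanced inspection. On hierarchies its worst-case ratio is $3/2$ (Høgemo 2024). One might therefore try to extend Theorem 1 to hardness within some constant factor. The next theorem shows that this is impossible unless P = NP.

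***Theorem 3:*** *For every fixed $\varepsilon>0$, a classification tree of cost at most $(1+\varepsilon)C(H)$ can be found in polynomial time for any weighted hierarchy $H$. Unless P = NP, the running time cannot be polynomial in both $M$ and $1/\varepsilon$, even in the case of Theorem 1(a).*

We use the following published result as a subroutine (Jacobs et al. 2010; Cicalese et al. 2014). For each fixed degree bound and each fixed $\eta>0$, a classification tree within a factor $1+\eta$ of optimal can be found in polynomial time for weighted hierarchies obeying that degree bound.

Choose a positive integer $r$ with $(1+1/r)^3\le1+\varepsilon$, and put $R=r(r+1)$. Write $H_u$ for the class $u$ together with its descendants. To *contract* a connected set of classes is to replace it by one class of the same total weight.

*Step 1 (Ranking):* Rank the children $u$ of each class by nonincreasing $w(H_u)$. Call a child *minor* if its rank exceeds $r$.

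*Step 2 (Splitting):* For each $s$ that is the root or is minor, form a *piece* $P_s$ from $H_s$ by contracting $H_u$ for every topmost minor proper descendant $u$ of $s$. Call these contracted classes *minor leaves*. Every other class $v$ of the piece has at most $r+1$ edges that do not lead to minor leaves. Call these its *major edges*.

*Step 3 (Pooling):* For each such $v$, let the *pool* $U_v$ consist of $v$ and all its minor leaves except the $R$ heaviest. Contracting every pool gives a hierarchy $P_s'$ of degree at most $R+r+1$. Solve $P_s'$ by the subroutine with $\eta=1/r$. Once a pool has been identified, inspect its edges by nonincreasing leaf weight, which is optimal for the pool by Lemma 2.

*Step 4 (Assembly):* Classify the case in the root's piece. Whenever the outcome is a minor leaf $u$, continue in $P_u$.

*Proof of Theorem 3:* The procedure takes polynomial time, and its cost is the sum of its costs on the pieces. We bound this sum in three stages.

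(i) *Minor subtrees have little weight:*

$$\sum_{u\text{ minor}}w(H_u)\le C(H)/r.\tag{2}$$

Let $E_u$ consist of the edges of $H_u$ and the edge above $u$. Take two children $u,u'$ of a class $v$. In an optimal tree, consider the first edge of $E_u\cup E_{u'}$ inspected on the path of $v$. All classes of $H_u\cup H_{u'}$ are still candidates at that point. If the edge lies in $E_u$, count the payments made for it by the classes of $H_{u'}$. Otherwise count those made by the classes of $H_u$. Either way we count at least $\min\{w(H_u),w(H_{u'})\}$.

A payment by a class $z$ for an edge $e$ is counted for at most one pair. Indeed, $v$ must be the lowest common ancestor of $z$ and the lower end of $e$, and $u,u'$ must be the children leading to them. Each minor child has at least $r$ siblings ranked before it, so summing over pairs gives (2).

(ii) *Splitting loses a factor of at most $1+1/r$.* For a non-root class $u$, let $H/H_u$ denote $H$ with $H_u$ contracted. We claim that

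$$C(H/H_u)+C(H_u)\le C(H)+w(H_u).\tag{3}$$

The classes of $H_u$ and the parent of $u$ follow one path of an optimal tree until an edge of $E_u$ is inspected. Every inspection of an edge of $E_u$ occurs at or below that node. At that node, inspect the edge above $u$ first, and then resume the old strategy, skipping known outcomes.

A class in $H_u$ pays at most one more unit. A class outside $H_u$ that reaches the node skips the old inspection there, so it pays no more than before. The new tree classifies first in $H/H_u$ and then in $H_u$, which proves (3).

Apply (3) to all minor classes from the bottom up. Contraction preserves subtree weights, so (2) gives

$$\sum_sC(P_s)\le(1+1/r)\,C(H).$$

(iii) *Pooling loses a factor of at most $1+1/r$.* Take an optimal tree for a piece $P$ that inspects the minor leaves of each class in rank order (Lemma 2). Simulate it, skipping known outcomes, with one change: just before it first inspects an edge inside a pool $U_v$, inspect the major edges of $v$.

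At that moment the simulated path has already inspected the edges to the $R$ heaviest minor leaves of $v$. Charge the at most $r+1$ extra inspections to those $R$. Different classes $v$ use different edges for this charge, so each path lengthens by a factor of at most $1+(r+1)/R=1+1/r$.

After the extra inspections, we know whether the true class lies in $U_v$. If it does not, all outcomes inside $U_v$ are known and are skipped. Thus the new tree first identifies a pool and only then inspects edges inside it. Hence

$$C(P')+\sum_vC(U_v)\le(1+1/r)\,C(P).$$

The subroutine loses one more factor of $1+1/r$, so the total cost is at most $(1+1/r)^3C(H)$.

For the last assertion, note that with unit weights $C(H)$ is an integer smaller than $M^2$. Taking $\varepsilon=1/M^2$ would therefore solve the instances of Theorem 1(a) exactly. ◇

## 3. AN APPLICATION TO HIERARCHICAL CLUSTERING

A *hierarchical clustering* of a graph is a rooted binary tree whose leaves are the graph's vertices. The leaves below a node form a *cluster*. For an unweighted graph, the objective of (Dasgupta 2016) charges each edge the size of the smallest cluster containing both of its ends.

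***Corollary:*** *Minimizing Dasgupta's objective is NP-hard on unweighted trees of diameter at most six. It is polynomially solvable on unweighted trees of diameter at most five, and it has a polynomial-time approximation scheme on all unweighted trees.*

*Proof:* We recall why the optimum equals $C(H)$ with unit weights (Høgemo et al. 2021). The candidate sets of a classification tree form a clustering of the same cost, since each split cuts exactly one edge.

Conversely, given a clustering, list the edges by nondecreasing depth of their smallest clusters. Always inspect the earliest edge that joins two remaining candidates. When $e$ is inspected, the candidates form a connected set that contains $e$ and no earlier edge. Every edge leaving the smallest cluster of $e$ is earlier than $e$, so all the candidates lie in that cluster. The inspection therefore costs no more than the charge for $e$.

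Theorems 1, 2 and 3 now give the three claims. ◇

## 4. CONCLUSIONS

Optimal classification remains NP-hard after crossing properties, unequal probabilities and unequal costs have all been removed. For equally likely classes in a hierarchy, the problem becomes hard exactly at depth three, and exactly at diameter six. With unequal probabilities, one fixed block-diagonal matrix of each size is already hard in the strong sense. For hierarchies with unit costs the approximability is also settled: there is a polynomial-time approximation scheme, and no fully polynomial one unless P = NP. The exponent in the scheme's running time grows with $1/\varepsilon$, and we do not know whether this can be avoided.

## Appendix: Proof of Theorem 1(b)

We reduce from *three-dimensional matching*, which is NP-complete (Karp 1972):

*Given disjoint sets $X,Y,Z$, each of size $q$, and $m$ triples from $X\times Y\times Z$, is there a set of triples containing every element exactly once?*

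We may assume that every element lies in some triple, so $1\le q\le m$. The hierarchy will be $S_L$ with $L=3m$. As in (Cicalese et al. 2011), the root carries many small subtrees, each of which can be treated in two ways. Here we keep the weights small by writing the interaction between different triples as a sum of squares.

**The cost of a strategy.** Let the root have weight $W$. Let branch $i$ have inner weight $b_i$, outer weight $a_i$ and total weight $t_i=a_i+b_i$. The construction will satisfy

$$\min_i a_i\ge\max_i b_i.\tag{4}$$

Consider the path of a classification tree that leads to the root class. It must inspect the edge above every inner class. Put $x_i=1$ if it first inspects the edge above the outer class of branch $i$, and put $x_i=0$ otherwise.

If $x_i=1$, the two classes of the branch leave the path separately, as groups of weights $a_i$ and $b_i$. If $x_i=0$, they leave as one group of weight $t_i$ and need one further inspection. If the groups leave with weights $g_1,g_2,\dots$ in this order, the cost is

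$$\sum_j j\,g_j+W\Big(L+\sum_i x_i\Big)+\sum_i(1-x_i)t_i.$$

Now $\sum_j j\,g_j\ge\sum_jg_j+\sum_{j<j'}\min(g_j,g_{j'})$, with equality for a nonincreasing order. By (4), such an order is feasible for every $x\in\{0,1\}^L$.

Put $y_i=t_i-x_ib_i$. The groups have weights $y_1,\dots,y_L$, together with those $b_i$ for which $x_i=1$. By (4), every $y_j$ is at least every $b_i$. Hence $C(S_L)=\min_xF(x)$, where

$$F(x)=WL+2\sum_it_i+\sum_ix_i(W-t_i+Lb_i)+\sum_{i<j}\min(y_i,y_j)+\sum_{i<j}x_ix_j\min(b_i,b_j).\tag{5}$$

**Labels and the target.** Give the $3q$ elements the distinct even *labels* $30m^2+2,\ 30m^2+4,\ \dots,\ 30m^2+6q$. Assign the smallest $q$ labels to $Z$ and the largest $q$ to $X$. Triple $k$ then has labels $\alpha_k>\beta_k>\gamma_k$, belonging to its elements of $X$, $Y$ and $Z$ respectively. Set $W=36m^2$, which is at least every label.

Let the *target* multiset $B$ contain each label of $X\cup Z$ once. For an element of $Y$ lying in $d$ triples, let $B$ contain its label $d-1$ times. Then $|B|=m+q\le2m$.

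For each integer $\theta\ge1$, let $n_x(\theta)$ count the indices $i$ with $x_i=1$ and $b_i\ge\theta$. Let $n_B(\theta)$ count the members of $B$ that are at least $\theta$. Define

$$D(x)=\frac12\sum_{\theta\ge1}\big(n_x(\theta)-n_B(\theta)\big)^2,\qquad G(b)=\sum_{b'\in B}\min(b,b')-\frac b2 .$$

Then $D(x)\ge0$, with equality exactly when the multiset $\{b_i:x_i=1\}$ equals $B$. The number of thresholds $\theta$ reached by both $b$ and $b'$ is $\min(b,b')$. Expanding the square therefore gives

$$\sum_{i<j}x_ix_j\min(b_i,b_j)=D(x)-D(0)+\sum_ix_iG(b_i).\tag{6}$$

**The weights.** For $k=1,\dots,m$, put

$$f_k(b)=W+G(b)+(3k-2)b.$$

This function is piecewise linear with slopes between $1/2$ and $5m$, and it takes integer values at labels. Two labels differ by less than $6m$, so their values under $f_k$ differ by less than $30m^2$. Define

$$T_k=f_k(\alpha_k)+1,\qquad \delta_k=f_k(\alpha_k)-f_k(\beta_k),\qquad \delta_k'=f_k(\beta_k)-f_k(\gamma_k),$$

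$$\sigma_k=\gamma_k-\delta_k'-1,\qquad \rho_k=\beta_k-\sigma_k.$$

Both $\delta_k$ and $\delta_k'$ are positive, and $\delta_k+\delta_k'<30m^2\le\gamma_k-2$. It follows that

$$0<\delta_k<\sigma_k<\gamma_k,\qquad 1<\rho_k<\alpha_k.\tag{7}$$

Triple $k$ receives the three branches in Table 1.

**Table 1: The Branches of Triple $k$**

| Branch $i$ | Inner weight $b_i$ | Outer weight $a_i$ | Total $t_i$ |
|---|---|---|---|
| $3k-2$ | $\alpha_k$ | $T_k-\alpha_k$ | $T_k$ |
| $3k-1$ | $\beta_k$ | $T_k-\rho_k$ | $T_k+\sigma_k$ |
| $3k$ | $\gamma_k$ | $T_k$ | $T_k+\gamma_k$ |

By (7), the outer and total weights of triple $k$ lie in the interval $[T_k-\alpha_k,\ T_k+\gamma_k]$. These intervals are disjoint and increase with $k$, because

$$T_{k+1}-T_k=3\alpha_{k+1}+f_k(\alpha_{k+1})-f_k(\alpha_k)>3\alpha_{k+1}-30m^2>\alpha_{k+1}+\gamma_k.$$

The smallest outer weight is therefore $T_1-\alpha_1=W+G(\alpha_1)+1$. Since $\alpha_1\in B$, we have $G(\alpha_1)>0$, so this weight exceeds $W$. This proves (4). All weights are positive integers of magnitude $O(m^3)$, and they can be computed in polynomial time.

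**Separating the triples.** Let $i<j$. By Table 1, (7) and the ordering of the intervals, $\min(y_i,y_j)=y_i$ except in two cases:

- If $(i,j)=(3k-2,\,3k-1)$ and $(x_i,x_j)=(0,1)$, the minimum is $y_i-\rho_k$.
- If $(i,j)=(3k-1,\,3k)$ and $(x_i,x_j)=(0,1)$, the minimum is $y_i-\sigma_k$.

Consequently

$$\sum_{i<j}\min(y_i,y_j)=\sum_i(L-i)(t_i-x_ib_i)-\sum_k\big[\rho_k(1-x_{3k-2})x_{3k-1}+\sigma_k(1-x_{3k-1})x_{3k}\big].$$

Substitute this and (6) into (5). Apart from $D(x)$ and the terms in square brackets, the coefficient of $x_i$ becomes $W+G(b_i)+ib_i-t_i$. After the linear parts of the brackets are included, the three variables of triple $k$ have the coefficients

$$\begin{aligned}
x_{3k-2}:&\quad f_k(\alpha_k)-T_k=-1,\\
x_{3k-1}:&\quad f_k(\beta_k)+\beta_k-(T_k+\sigma_k)-\rho_k=-1-\delta_k,\\
x_{3k}:&\quad f_k(\gamma_k)+2\gamma_k-(T_k+\gamma_k)-\sigma_k=-\delta_k.
\end{aligned}$$

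We obtain the exact identity

$$F(x)=F(0)-D(0)+D(x)+\sum_{k=1}^mQ_k(x),\tag{8}$$

where

$$Q_k(x)=-x_{3k-2}-(1+\delta_k)x_{3k-1}-\delta_kx_{3k}+\rho_kx_{3k-2}x_{3k-1}+\sigma_kx_{3k-1}x_{3k}.$$

If $x_{3k-1}=0$, then $Q_k=-x_{3k-2}-\delta_kx_{3k}$. If $x_{3k-1}=1$, then

$$Q_k=-1-\delta_k+(\rho_k-1)x_{3k-2}+(\sigma_k-\delta_k)x_{3k}.$$

By (7), $Q_k\ge-1-\delta_k$ in both cases. Equality holds exactly when $(x_{3k-2},x_{3k-1},x_{3k})$ is $(1,0,1)$ or $(0,1,0)$.

For $m=q=1$ the construction gives the example of Section 1, with $\delta_1=3$, $\rho_1=6$, $\sigma_1=28$ and $F(0)-D(0)=1297$. Table 2 illustrates identity (8) on that instance.

**Table 2: Costs in the Example**

| $x$ | 000 | 100 | 010 | 001 | 110 | 101 | 011 | 111 |
|---|---|---|---|---|---|---|---|---|
| $Q_1$ | 0 | −1 | −4 | −3 | 1 | −4 | 21 | 26 |
| $D$ | 66 | 16 | 17 | 18 | 1 | 0 | 1 | 17 |
| $F$ | 1363 | 1312 | 1310 | 1312 | 1299 | 1293 | 1319 | 1340 |

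**Completing the reduction.** Put

$$F^*=F(0)-D(0)-\sum_k(1+\delta_k),$$

which is computable in polynomial time. By (8), $F(x)\ge F^*$ for every $x$. Equality holds if and only if every triple has pattern $(1,0,1)$ or $(0,1,0)$ and the multiset $\{b_i:x_i=1\}$ equals $B$.

Vectors $x$ with these patterns correspond bijectively to sets $J$ of triples, where $J$ consists of the triples with pattern $(1,0,1)$. In the multiset $\{b_i:x_i=1\}$, the label of an element of $X\cup Z$ occurs once for each triple in $J$ that contains the element. The label of an element of $Y$ occurs once for each triple outside $J$ that contains it. So the multiset equals $B$ if and only if every element lies in exactly one triple of $J$.

Therefore $C(S_L)\le F^*$ if and only if a three-dimensional matching exists. ◇
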